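\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Counting Accusations: Alternative Media and\\
Accountability with Many Incumbents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Raiha, and Shotts show that unless an alternative media outlet is highly
reliable, an election cannot both reward good policymaking and remove an
aspiring autocrat. I ask whether this remains true when one outlet covers many
incumbents, so that voters can count its accusations. Incumbents' types are
independent, voters see only their own district's mainstream coverage, and a
malicious outlet knows who the autocrats are and maximizes the number of
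incumbents removed. Propaganda makes autocrats this outlet's most attractive
targets. Suppose autocrats are sufficiently rare. Then at any reliability there
are equilibria with accountability in which an autocrat's chance of re-election
vanishes as the number of districts grows. If the outlet is known to be
malicious, wrongful removals can vanish too. Under any fixed doubt about its
intentions they cannot, and I find their exact limiting minimum over symmetric
equilibria with accountability in which the outlet is not ignored. In
equilibria attaining this minimum, a malicious outlet overstates the number of
autocrats by a factor that is independent of reliability and whose least upper
bound is $e$. If the outlet must rank its accusations, wrongful removals can
again vanish.
\end{abstract}

\noindent An outlet that warns of dictatorship seldom has only one politician
to talk about. A national broadcaster or website covers dozens of governors and
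hundreds of mayors, any of whom may have captured the local press. A citizen
who hears her governor denounced may be unable to check the charge. But she can
tell whether the outlet has denounced three governors or thirty.

Li, Raiha, and Shotts (2022, henceforth LRS) analyze an outlet that covers a
single incumbent. An aspiring autocrat controls the mainstream media and is
always praised by it. The alternative media is either truthful, and exposes
her, or malicious, and accuses whoever is in office. If voters act on
accusations, the risk of a false one weakens a competent leader's incentive to
work. If they don't, autocrats are re-elected. Unless malice is unlikely,
voters must give up either accountability or protection from autocrats.

I ask how much of this dilemma survives when accusations can be counted. I
replicate the LRS model across many districts that share one alternative
outlet. A malicious outlet that named everyone would give itself away, so I let
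it choose its targets. It knows what a truthful outlet knows, and it wants as
many incumbents as possible to lose. I study symmetric equilibria when the
number of districts is large, and obtain three results.

First, if autocrats are rare enough, both goals can be attained however likely
the outlet is to be malicious. The reason is propaganda. An accusation against
a regular incumbent is wasted whenever her free press criticizes her, since she
would then have lost anyway. An autocrat's press never does this. A malicious
outlet with a limited supply of credible accusations therefore spends them on
autocrats first.

Second, uncertainty about the outlet has a cost that does not shrink with the
number of districts. Voters can hold an outlet that is known to be malicious to
a tight quota. If it might be truthful, they cannot, because an unusually long
list might be an honest report of an unusually bad year. Provided autocrats are
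not too common, I find the exact minimum rate of wrongful removals among
equilibria with accountability in which the outlet is not ignored. In
equilibria that attain it, the malicious outlet overstates the number of
autocrats by a factor strictly between $1$ and $e\approx2.718$. This factor is
the same whether the outlet is truthful with probability $0.99$ or $0.01$. It
yields a sharp threshold for when the two goals are compatible.

Third, this cost can be avoided without verifying any accusation. If the outlet
must put the names on its list in order, there are equilibria with
accountability in which both wrongful removals and the re-election of autocrats
vanish.

The analysis builds on models of media and accountability (Besley and Prat
2006, Ashworth and Shotts 2010, Wolton 2019). As in yardstick competition
(Besley and Case 1995), voters look across districts, though here they do so to
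judge the messenger. The idea that linking many decisions disciplines a biased
informant is due to Jackson and Sonnenschein (2007) and, for cheap talk,
Chakraborty and Harbaugh (2007). Frankel (2014) and Lin and Liu (2024) study
when an informant who is held to a fixed distribution of reports assigns them
as her audience would wish. My baseline, in which malice is known, applies this
logic, with propaganda supplying the necessary alignment of interests.

A second literature studies senders who may be honest (Chen 2011; Glazer,
Herrera, and Perry 2021; Alonso and Padr\'{o} i Miquel 2025). I borrow from it
the observation that a message that an honest sender might use is discounted
only if strategic senders use it too. It is also known that uncertainty about
bias can make biased experts lie more (Chung and Harbaugh 2019) and that a
receiver can gain from a less credible sender (Lipnowski, Ravid, and Shishkin
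2022). To my knowledge, it has not been shown that an arbitrarily small chance
of honesty can keep linked cheap talk a fixed distance from efficiency, nor has
that distance been computed.

\section*{Model Setup}

There are $n$ districts, each with an incumbent, a challenger, a mainstream
media outlet, and a voter. Within a district the primitives are those of LRS,
and all exogenous draws are independent across districts.

The incumbent is subversive with probability $\sigma\in(0,1)$ and regular
otherwise. Write $l\coloneqq\sigma/(1-\sigma)$. A regular incumbent is a high
type with probability $\pi\in(0,1)$ and a low type otherwise. She chooses one
of two policies, each equally likely to be correct. Only a high type can find
out which is correct, at effort cost $k>0$. Re-election is worth $1$. A regular
incumbent's mainstream media identifies the correct policy with probability
$q\in(\frac12,1)$. I say that it \emph{praises} her if it endorses her choice
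and \emph{criticizes} her otherwise. A subversive incumbent is always praised.
The voter gets $1$, $0$, or $-s<0$ from retaining a high, low, or subversive
type, and $U_C$ from the challenger.

One alternative outlet covers all districts. It observes which incumbents are
subversive and nothing else, and it publishes a list of names at the same time
as the mainstream media report. With probability $1-\phi$, its
\emph{reliability}, it is truthful and lists exactly the subversive incumbents.
With probability $\phi$ it is malicious and chooses the list to maximize the
expected number of incumbents removed. Each voter sees his own district's
policy and mainstream message, whether his incumbent is named, and the length
of the list. Nobody can commit.

An equilibrium is a Perfect Bayesian equilibrium, possibly mixed, that is
symmetric with respect to the two policies and to permutations of the
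districts. It has \emph{accountability} if high types exert effort and choose
the correct policy, and criticized incumbents are removed. In such an
equilibrium, the outlet is \emph{ignored} if praised incumbents are re-elected
whatever it says. Two error rates summarize the outcome:
\begin{align*}
w&\coloneqq\Pr(\text{removed}\mid\text{regular and praised}),\\
y&\coloneqq\Pr(\text{re-elected}\mid\text{subversive}).
\end{align*}
I call $w$ the rate of \emph{wrongful removal}. I say that \emph{both goals are
attainable} if, holding the other parameters fixed, there are equilibria with
accountability for all large $n$ along which $y\to0$.

Under accountability, a regular incumbent is praised with probability
$p\coloneqq\pi q+(1-\pi)\frac12$. Throughout, I take parameters in the interior
of the region where LRS find accountability in the absence of alternative
media:
\[
k<q-\tfrac12
\qquad\text{and}\qquad
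\underline U\coloneqq\frac{\pi(1-q)}{1-p}<U_C<
\overline U\coloneqq\frac{\pi q-sl}{p+l}.
\]
Their thresholds for effort and for listening to the outlet,
\[
\phi_e\coloneqq1-\frac{k}{q-\frac12}
\qquad\text{and}\qquad
\phi_v\coloneqq\frac{(s+U_C)\,l}{\pi q-pU_C},
\]
then both lie in $(0,1)$.

\section*{Baseline}

Three incentives drive the analysis. A high type's effort raises her chance of
re-election by $(q-\frac12)(1-w)$, so she is willing to work if and only if
$w\le\phi_e$. A voter prefers to remove a praised incumbent if the list, taken
by itself, gives her a probability greater than $1/K$ of being subversive,
where
\[
K\coloneqq1+\frac{s+U_C}{\pi q-pU_C}.
\]
Thus a list is worth acting on if one name in $K$ is an autocrat's. Note that
$K\sigma=\sigma+(1-\sigma)\phi_v<1$. Finally, when voters act on a list, the
malicious outlet gains one removal by naming an autocrat but only $p<1$
expected removals by naming a regular incumbent.

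With one district, the last fact is of no use. Any message that removes an
autocrat is equally available to a malicious outlet facing a regular incumbent,
so $w\ge\phi(1-y)$. For $\phi>0$, accountability then requires
$y\ge1-\phi_e/\phi$. The LRS dilemma therefore does not disappear merely
because malice is strategic.

Now let $n$ be large and suppose the outlet is known to be malicious,
$\phi=1$. Voters can act on lists of one particular length, slightly above
$\sigma n$, and disregard all others. The outlet fills this quota, starting
with the autocrats. By the law of large numbers, almost every autocrat is named
and almost everyone named is an autocrat. Both error rates vanish, and
accountability is sustained. This is Proposition 1 in the appendix.

\section*{Uncertain Intentions}

Suppose now that $\phi\in(0,1)$. The baseline equilibrium collapses. If the
malicious outlet kept to the quota, a longer list could only be truthful.
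Voters would act on it, and the malicious outlet would want to publish it. To
be discounted, a long list must actually be used by malicious outlets, and it
must be sufficiently inaccurate when they use it.

\paragraph{Credibility}

Here the outlet's taste for naming autocrats becomes an obstacle. Consider a
list that names a share $\alpha\in(\sigma,K\sigma)$ of incumbents. A malicious
outlet includes every autocrat, so its list is too inaccurate to act on only if
the true share of autocrats is below $\alpha/K$. The voter must therefore weigh
two unlikely events. Autocrats may be unusually numerous and the outlet
truthful, or they may be unusually scarce and the outlet malicious. The chance
that their share is close to $a$ is roughly $e^{-nI(a)}$, where
\[
I(a)\coloneqq a\log\frac a\sigma+(1-a)\log\frac{1-a}{1-\sigma}.
\]
Reliability only multiplies these chances by constants. So for large $n$ the
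list can be discredited if $I(\alpha/K)<I(\alpha)$, but not if the inequality
is reversed. The dividing line is the unique $\alpha^*\in(\sigma,K\sigma)$
satisfying
\begin{equation}\label{star}
I(\alpha^*)=I(\alpha^*/K).
\end{equation}
A malicious outlet that names this share of incumbents falsely accuses a
fraction
\[
f^*\coloneqq\frac{\alpha^*-\sigma}{1-\sigma}\in(0,\phi_v)
\]
of the regular ones.

The appendix turns this intuition into matching upper and lower bounds. For the
upper bound, I construct equilibria in which voters act on every list up to a
quota and randomize, or re-elect, after longer ones. The malicious outlet keeps
to the quota unless the number of autocrats is extreme. Any limiting rate
$w=\phi f$ with $f\in[f^*,\phi_v]$ and $\phi f<\phi_e$ can be sustained in this
way, with $y\to0$.\footnote{At $f=\phi_v$ voters are barely willing to act on
the list, as in Kamenica and Gentzkow's (2011) example of the prosecutor.}

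The lower bound says that no equilibria with accountability have a limiting
rate below $\phi f^*$, unless the outlet is ignored. It needs no further
assumption if voters re-elect incumbents who are praised and not named. It
extends to all equilibria with accountability, including those in which being
named helps an incumbent, if autocrats are not too common:
\begin{equation}\label{rare}
\alpha^*+K\sigma<1. \tag{R}
\end{equation}
A sufficient condition for (R) is $\phi_v+e\,l\le1$, which holds for small
$\sigma$ given the other parameters.

\paragraph{Accountability}

The two bounds identify the threshold that replaces $\phi_e$. Both goals are
attainable if
\[
\phi<\phi^*\coloneqq\frac{\phi_e}{f^*}.
\]
If (R) holds and $\phi^*<\phi<1$, then for large $n$ accountability requires
that the outlet be ignored, and every autocrat is re-elected. If in addition
$\phi<1-1/K$, the outlet is too reliable to ignore and accountability is
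impossible. The breakdown found by LRS thus survives, but only when effort is
so costly that $\phi_e\le f^*$.

\paragraph{Selection}

One might expect $f^*$ to be large when voters greatly fear autocracy, since
they are then willing to act on very inaccurate lists. Equation \eqref{star}
says otherwise. The most extreme shortage of autocrats is to have none, so a
list can be discredited once a truthful list of that length is much less likely
than a country with no autocrats at all. This gives
\[
\sigma<\alpha^*<e\sigma,
\qquad\text{and hence}\qquad f^*<(e-1)\,l.
\]
The constant cannot be improved. As $\sigma\to0$,
\[
\frac{\alpha^*}{\sigma}\longrightarrow e\,K^{-1/(K-1)},
\]
which approaches $e$ as autocracy becomes more harmful. It follows that
\emph{both goals are attainable at every level of reliability whenever}
$(e-1)\,l\le\phi_e$.

For example, let $\sigma=0.05$, $\pi=U_C=\frac12$, $q=0.9$, $k=0.3$, and $s=1$.
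Then $\phi_e=0.25$, $\phi_v\approx0.79$, and $K=16$. In LRS, accountability is
impossible between these two thresholds, and above them it leaves every
autocrat in office. Here $f^*\approx0.065$, so both goals are attainable for
every $\phi$. The number of districts need not be enormous. With $n=50$ and
$\phi=\frac12$, there is an equilibrium with accountability in which $w<0.06$
and $y<0.003$.

Propositions 2 and 3 and Corollary 1 in the appendix state these results
formally.

\section*{Implications}

\paragraph{Warnings from hostile sources}

Evidence that an outlet is malicious need not be a reason to disregard it. In
the equilibria constructed here, a malicious outlet exposes almost every
autocrat, although it has no concern for democracy. It does so because
autocrats are the incumbents whom the mainstream media will never bring down.
Accountability for policy thus helps to protect against backsliding: because
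voters remove criticized incumbents, the outlet prefers to aim at those who
cannot be criticized.

\paragraph{The cost of doubt}

Suppose (R) holds and $f^*<\phi_e$. The lowest limiting rate of wrongful
removal compatible with both goals is $\phi f^*$ for $\phi<1$, and zero at
$\phi=1$. By this measure the worst outlet is one that is almost certainly
malicious. Raising reliability helps by making malice less frequent, but it
does nothing to the minimal number of false accusations made by an outlet that
is in fact malicious.

\paragraph{Ranking accusations}

LRS favor strong measures against fake news, such as labeling or removing it.
These require someone to decide what is false. The present model suggests a
measure that does not. Suppose the outlet must order its list and each voter
sees his incumbent's position. Voters can then act on the first $\sigma n$ or
so names. A malicious outlet puts the autocrats there and is content to pad the
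rest of the list, even when the number of autocrats is typical. That padding is
what justifies disregarding the later names. Both error rates vanish for every
$\phi\in(0,1)$ (Proposition 4). The credibility of rankings is familiar from
Chakraborty and Harbaugh (2007). Their role here is to make long lists suspect,
and they play it even though a truthful outlet's ordering is pure noise.

\paragraph{Limits of the argument}

The positive results establish that good equilibria exist, not that voters will
coordinate on them. The analysis also relies on a malicious outlet that is
informed and equally hostile to all incumbents, so it does not cover a campaign
against one politician. Finally, equation \eqref{star} is derived for
independent types and for voters who do not follow other districts' mainstream
media. I make no claim about the minimal error rate when types are correlated
or voters can make such comparisons.

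\section*{References}

{\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Alonso, Ricardo, and Gerard Padr\'{o} i Miquel. 2025. ``Competitive Capture of
Public Opinion.'' \emph{Econometrica} 93.

Ashworth, Scott, and Kenneth W. Shotts. 2010. ``Does Informative Media
Commentary Reduce Politicians' Incentives to Pander?'' \emph{Journal of Public
Economics} 94:838--847.

Besley, Timothy, and Anne Case. 1995. ``Incumbent Behavior: Vote-Seeking,
Tax-Setting, and Yardstick Competition.'' \emph{American Economic Review}
85:25--45.

Besley, Timothy, and Andrea Prat. 2006. ``Handcuffs for the Grabbing Hand?
Media Capture and Government Accountability.'' \emph{American Economic Review}
96:720--736.

Chakraborty, Archishman, and Rick Harbaugh. 2007. ``Comparative Cheap Talk.''
\emph{Journal of Economic Theory} 132:70--94.

Chen, Ying. 2011. ``Perturbed Communication Games with Honest Senders and Naive
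Receivers.'' \emph{Journal of Economic Theory} 146:401--424.

Chung, Wonsuk, and Rick Harbaugh. 2019. ``Biased Recommendations from Biased
and Unbiased Experts.'' \emph{Journal of Economics and Management Strategy}
28:520--540.

Cover, Thomas M., and Joy A. Thomas. 2006. \emph{Elements of Information
Theory}, 2nd ed. Hoboken, NJ: Wiley.

Frankel, Alexander. 2014. ``Aligned Delegation.'' \emph{American Economic
Review} 104:66--83.

Glazer, Jacob, Helios Herrera, and Motty Perry. 2021. ``Fake Reviews.''
\emph{Economic Journal} 131:1772--1787.

Jackson, Matthew O., and Hugo F. Sonnenschein. 2007. ``Overcoming Incentive
Constraints by Linking Decisions.'' \emph{Econometrica} 75:241--257.

Kamenica, Emir, and Matthew Gentzkow. 2011. ``Bayesian Persuasion.''
\emph{American Economic Review} 101:2590--2615.

Li, Anqi, Davin Raiha, and Kenneth W. Shotts. 2022. ``Propaganda, Alternative
Media, and Accountability in Fragile Democracies.'' \emph{Journal of Politics}
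84:1214--1219. arXiv:1909.11836.

Lin, Xiao, and Ce Liu. 2024. ``Credible Persuasion.'' \emph{Journal of
Political Economy} 132. arXiv:2205.03495.

Lipnowski, Elliot, Doron Ravid, and Denis Shishkin. 2022. ``Persuasion via Weak
Institutions.'' \emph{Journal of Political Economy} 130:2705--2730.

Wolton, Stephane. 2019. ``Are Biased Media Bad for Democracy?'' \emph{American
Journal of Political Science} 63:548--562.

}

\section*{Appendix}

\subsection*{Preliminaries}

Let $T$ be the number of subversive incumbents and $b(t)\coloneqq\Pr(T=t)$. A
malicious outlet that observes $T=t$ is called \emph{type $t$}. I use the
standard binomial bounds (Cover and Thomas 2006, Theorem 11.1.4)
\begin{equation}\label{types}
\frac{e^{-nI(t/n)}}{n+1}\le b(t)\le e^{-nI(t/n)},\qquad t=0,\dots,n.
\end{equation}
The function $I$ is continuous, strictly decreasing on $[0,\sigma]$, strictly
increasing on $[\sigma,1]$, and zero at $\sigma$. Since $I'(\sigma)=0$ and
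$I''\ge4$, we also have $I(a)\ge2(a-\sigma)^2$. The difference
$I(\alpha)-I(\alpha/K)$ is strictly increasing on $[\sigma,K\sigma]$, negative
at $\sigma$, and positive at $K\sigma$. So $\alpha^*$ is well defined, and on
this interval the difference has the sign of $\alpha-\alpha^*$.

When the list has length $j$, let $h_j$ be the probability that a praised
incumbent is removed if she is named, and $g_j$ the probability if she is not.
Set $h_0=g_n=0$. Let $N$ be the length of the list and $X$ the number of
subversive incumbents on it. Taking expectations over both kinds of outlet,
define
\[
V_j\coloneqq\E\big[(j-KX)\one\{N=j\}\big],\qquad
V_j'\coloneqq\E\big[(n-j-K(T-X))\one\{N=j\}\big].
\]

\begin{lemma}\label{char}
The probabilities $(h,g)$ and a symmetric strategy for the malicious outlet are
part of an equilibrium with accountability if and only if:
\begin{itemize}
\item[(a)] $w\le\phi_e$;
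\item[(b)] for every $j$, $h_j>0$ implies $V_j\le0$ and $h_j<1$ implies
$V_j\ge0$, and likewise for $g_j$ and $V_j'$;
\item[(c)] the malicious outlet uses only lists whose length $j$ and
composition $X$ maximize
\begin{equation}\label{payoff}
h_j\big[pj+(1-p)X\big]+g_j\big[p(n-j)+(1-p)(T-X)\big].
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Given that an incumbent is regular, the list is independent of her competence,
her actions, and her mainstream coverage. A high type therefore gets
$q(1-w)-k$ by working and choosing correctly, $\frac12(1-w)$ by not working,
and less than that by working and choosing incorrectly. This gives (a). Low and
subversive types are indifferent between policies.

A criticized incumbent is regular and is worth $\underline U<U_C$ whatever the
list says. Assign this belief off the path as well. Removing her is then
optimal. Next let $G\coloneqq\pi q-pU_C$, which is positive because
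$U_C<\overline U$. If the list alone gives probability $\mu$ to subversion, the
voter's gain from retaining a praised incumbent, multiplied by the probability
of praise, is
\[
(1-\mu)G-\mu(s+U_C)=G(1-K\mu).
\]
By symmetry, $\mu=\E[X\mid N=j]/j$ for a named incumbent and
$\mu=\E[T-X\mid N=j]/(n-j)$ for an unnamed one. This gives (b). A length can
have probability zero only if $\phi=1$. In that case $V_j=V_j'=0$ and beliefs
can be chosen to support any decision.

Criticism removes $(1-p)(n-T)$ incumbents in expectation, regardless of the
list. Expression \eqref{payoff} is the expected number of praised incumbents
removed. This gives (c).
\end{proof}

I refer to \eqref{payoff} as the outlet's payoff, and write
\[
u(j,t)\coloneqq pj+(1-p)\min\{j,t\}.
\]
The outlet \emph{names autocrats first} if it chooses uniformly among lists of
its chosen length $j$ with $X=\min\{j,T\}$. When $g_j=0$ this is optimal given
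$j$ and yields $h_ju(j,T)$. Finally, let
\[
Z\coloneqq h_N(N-X)+g_N(n-N-T+X)
\]
be the expected number of regular incumbents who would be removed if all were
praised. By symmetry, $w=\E[Z]/(n(1-\sigma))$.

\subsection*{Baseline}

\begin{proposition}
If $\phi=1$, then for all large $n$ there are equilibria with accountability
along which $w\to0$ and $y\to0$.
\end{proposition}

\begin{proof}
Let $J=\lceil\sigma n+n^{2/3}\rceil$. Set $h_J=1$ and all other removal
probabilities for praised incumbents to zero. After any other length, voters
disregard the list and value a praised incumbent at $\overline U>U_C$. The
outlet chooses length $J$ and names autocrats first, so (c) holds. By the law
of large numbers, $V_J/n\to\sigma-K\sigma<0$ and $V_J'/n\to1-\sigma>0$, so (b)
holds for large $n$. Also
\begin{equation}\label{errors}
w=\frac{\E[(J-T)^+]}{n(1-\sigma)}\to0,\qquad
y=\frac{\E[(T-J)^+]}{n\sigma}\to0,
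\end{equation}
so (a) holds for large $n$.
\end{proof}

\subsection*{Uncertain Intentions}

\begin{proposition}\label{main}
Fix $\phi\in(0,1)$.
\begin{itemize}
\item[(i)] If $f\in[f^*,\phi_v]$ and $\phi f<\phi_e$, then for all large $n$
there are equilibria with accountability and $g\equiv0$ along which $y\to0$ and
$w\to\phi f$.
\item[(ii)] Take any sequence of equilibria with accountability, with
$n\to\infty$, in which the outlet is not ignored. If \eqref{rare} holds, or if
$g\equiv0$ along the sequence, then $\liminf w\ge\phi f^*$.
\item[(iii)] If $\phi<1-1/K$, then for large $n$ there is no equilibrium with
accountability in which the outlet is ignored.
\end{itemize}
\end{proposition}

Part (i) rests on a construction that is valid for any $n$.

\begin{lemma}\label{construct}
Let $\phi\in(0,1)$, and let the integer $J$, with $1\le J<n$, satisfy
\begin{gather}
\phi\,\E[(J-KT)^+]>(K-1)\,\E[T\one\{T>J\}], \tag{C1}\\
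\E[(J-KT)\one\{T\le J\}]\le0, \tag{C2}\\
\phi K\,\E[(T-j)^+]\le(1-\phi)(n-j)\,b(j)\quad\text{for }J\le j<n. \tag{C3}
\end{gather}
Then there are strategies satisfying (b) and (c) in which $g\equiv0$ and
$h_j=1$ for $1\le j\le J$. The malicious outlet names autocrats first, and it
chooses length $J$ whenever $J/K<T\le J$. Moreover, $Z\le u(J,J/K)/p$ always.
\end{lemma}

\begin{proof}
Fix $g\equiv0$ and $h_j=1$ for $1\le j\le J$, and let the outlet name autocrats
first. For $j>J$ define
\[
\bar h_j\coloneqq\frac{u(J,J/K)}{u(j,J/K)}\in(0,1).
\]
Consider an auxiliary game. Each type $t$ chooses a distribution $\nu_t$ over
$\{J,\dots,n\}$ and gets $\sum_j\nu_t(j)h_ju(j,t)$. For each $j>J$, a separate
player chooses $h_j\in[0,\bar h_j]$ and gets $-h_jV_j$, where
\begin{equation}\label{V}
V_j=\phi\sum_tb(t)\nu_t(j)\big(j-K\min\{j,t\}\big)-(1-\phi)(K-1)\,j\,b(j).
\end{equation}
This is the mixed extension of a finite game, so it has a Nash equilibrium. Fix
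one, and let $D\coloneqq\{j>J:h_j>0\}$. Then $V_j\le0$ for all $j\in D$.

For $j>J$, the ratio $u(J,t)/u(j,t)$ is strictly increasing in $t$ on $[0,J]$
and equals $\bar h_j$ at $t=J/K$. So every type in $(J/K,J]$ chooses $J$.

I claim that $V_j\ge0$ for every $j>J$. Suppose instead that $V_{j'}<0$ for
some $j'>J$. Then $h_{j'}=\bar h_{j'}$, so every type $t<J/K$ strictly prefers
$j'$ to $J$ and therefore uses only lengths in $D$. Sum \eqref{V} over $D$.
Types $t\le J/K$ contribute at least $\phi\,\E[(J-KT)^+]$. Types in $(J/K,J]$
contribute nothing. Since $j-K\min\{j,t\}\ge-(K-1)t$, types above $J$ and the
truthful outlet together contribute at least $-(K-1)\E[T\one\{T>J\}]$. By (C1)
the sum is positive, which contradicts $V_j\le0$ on $D$. This proves the claim,
and with it condition (b) for $h_j$ when $j>J$.

Lengths $1\le j<J$ are used only by the truthful outlet, so $V_j<0$. At length
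$J$, each type $t\le J/K$ contributes at most $\phi b(t)(J-Kt)$ to \eqref{V},
each type in $(J/K,J]$ contributes exactly this amount, and all other terms are
nonpositive. So $V_J\le0$ by (C2). As for unnamed incumbents, $V_j'>0$ when
$j<J$, and when $J\le j<n$, (C3) gives
\[
V_j'\ge(1-\phi)(n-j)b(j)-\phi K\,\E[(T-j)^+]\ge0.
\]
Thus (b) holds. Because $u$ is increasing in $j$, no type prefers a length
below $J$, so (c) holds. Finally, $Z\le Nh_N\le u(J,J/K)/p$, because
$u(j,J/K)\ge pj$ for every $j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}(i)]
First let $f\in(f^*,\phi_v)$. Put $\alpha=\sigma+(1-\sigma)f\in
(\alpha^*,K\sigma)$ and $J=\lceil\alpha n\rceil$. I check (C1)--(C3) for large
$n$.

Since $I(\alpha/K)<I(\alpha)$, there is $\tau\in(0,\alpha/K)$ with
$I(\tau)<I(\alpha)$. By \eqref{types}, the term $T=\lfloor\tau n\rfloor$ makes
the left side of (C1) at least $e^{-nI(\tau)-o(n)}$, while the right side is at
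most $Kn^2e^{-nI(\alpha)}$. So (C1) holds. The left side of (C2), divided by
$n$, tends to $\alpha-K\sigma<0$.

For (C3), the ratio $\rho_t\coloneqq b(t+1)/b(t)=l(n-t)/(t+1)$ is decreasing in
$t$, and $\rho_J\le l(1-\alpha)/\alpha<1$. Hence for $J\le j<n$,
\begin{equation}\label{tail}
\E[(T-j)^+]\le b(j)\sum_{d\ge1}d\rho_j^{\,d}
\le\frac{l}{(J+1)(1-\rho_J)^2}\,(n-j)\,b(j).
\end{equation}
The fraction tends to zero, so (C3) holds.

Take the strategies of Lemma \ref{construct}. With probability tending to one,
$J/K<T\le J$. On this event every autocrat is removed, $Z=0$ if the outlet is
truthful, and $Z=J-T$ if it is malicious. So $y\to0$ and
$w\to\phi(\alpha-\sigma)/(1-\sigma)=\phi f$. Since $\phi f<\phi_e$, condition
(a) holds for large $n$. The endpoints $f=f^*$ and $f=\phi_v$ follow by taking
interior values that converge to them sufficiently slowly as $n$ grows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}(ii)]
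Let $\Pi(j,t)$ be type $t$'s best payoff from a list of length $j$, and let
$W(t)\coloneqq\max_j\Pi(j,t)$. Since the outlet is not ignored, $W(t)>0$ for
all $t$. Changing one incumbent's type changes the payoff from any given list
by less than one, so $|W(t+1)-W(t)|\le1$. Put $t_0=\lfloor\sigma n\rfloor$ and
define the bounded sequence $a_n$ by
\[
W(t_0)=n\big[pa_n+(1-p)\sigma\big].
\]

\emph{Step 1: It suffices to show that $\liminf a_n\ge\alpha^*$.} A malicious
outlet's payoff is at most $T+pZ$. Also $\E[W(T)]=W(t_0)+O(\sqrt n)$. Therefore
\[
\E[Z\mid\text{malicious}]\ge\frac{\E[W(T)]-\sigma n}{p}
=n(a_n-\sigma)+O(\sqrt n),
\]
and $w\ge\phi(a_n-\sigma)/(1-\sigma)-o(1)$.

Suppose then, for a contradiction, that $a_n\to a<\alpha^*$ along a
subsequence. Let $\bar a=\max\{a,\sigma\}$, fix any numbers
$\bar a<\alpha<\alpha'<\alpha^*$, and put $j=\lfloor\alpha n\rfloor$. All
statements below are for large $n$ in the subsequence.

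\emph{Step 2: $g_j\ge h_j$ and $g_j>0$.} If $h_j=1$, type $t_0$ could get at
least $pj+(1-p)t_0>W(t_0)$. So $h_j<1$, and $V_j\ge0$ by (b). The truthful
outlet's contribution to $V_j$ is negative, so some malicious type must use
length $j$. As $W>0$, at least one of $h_j$ and $g_j$ is positive.

Suppose $h_j>g_j$. Then \eqref{payoff} is strictly increasing in $X$, so every
type that uses length $j$ sets $X=\min\{j,T\}$. Only types below $j/K$ then
contribute positively to $V_j$, and
\[
V_j\le n\Pr(T<\alpha n/K)-(1-\phi)(K-1)\,j\,b(j).
\]
This is negative by \eqref{types}, because $\alpha/K<\sigma$ and
$I(\alpha/K)>I(\alpha)$. That contradicts $V_j\ge0$ and proves the step.

If $g\equiv0$, Step 2 is already a contradiction. From now on assume
\eqref{rare}. It implies $\alpha^*<\frac12$, and also
\[
c\coloneqq\frac{1-\alpha^*}{K}-\sigma>0,\qquad
\gamma\coloneqq\frac{pK\sigma+(1-p)\sigma}{p(1-\alpha^*)+(1-p)\sigma}<1.
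\]
Neither constant depends on $\alpha$ or $\alpha'$.

\emph{Step 3: Length $j$ is used by some type $t_1$ with
$t_0+cn<t_1\le\alpha'n$.} Since $g_j>0$, we have $V_j'\le0$. The truthful
outlet contributes $(1-\phi)(n-j)b(j)$ to $V_j'$. Types $t\le(n-j)/K$ make
nonnegative contributions. Types above $\alpha'n$ contribute at least
$-Kn\Pr(T>\alpha'n)$, which is negligible relative to $b(j)$ by \eqref{types},
because $I(\alpha')>I(\alpha)$. So some type $t_1$ with
$(n-j)/K<t_1\le\alpha'n$ uses length $j$. Finally,
$(n-j)/K>(\sigma+c)n\ge t_0+cn$.

\emph{Step 4: The list of type $t_0$.} Type $t_0$ uses some length $j_0$ with
probability at least $1/(n+1)$. So
$\Pr(N=j_0)\ge\phi b(t_0)/(n+1)=e^{-o(n)}$. For each $\varepsilon>0$, the
probability that $|T-\sigma n|>\varepsilon n$ is exponentially small. Hence
$\E[T\mid N=j_0]=\sigma n+o(n)$. As $K\sigma<1$,
\[
V_{j_0}+V_{j_0}'=\E\big[(n-KT)\one\{N=j_0\}\big]>0.
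\]
By (b), $h_{j_0}$ and $g_{j_0}$ are not both positive. Since $W(t_0)>0$,
exactly one is. Call it $\eta$, and let $M$ be the size of the group to which
it applies: $M=j_0$ if it is $h_{j_0}$, and $M=n-j_0$ if it is $g_{j_0}$. In
either case $\Pi(j_0,t)=\eta\,u(M,t)$ for every $t$. Moreover,
\begin{equation}\label{M}
a_nn\le M\le K\sigma n+o(n).
\end{equation}
The first inequality follows from
$W(t_0)=\eta\,u(M,t_0)\le pM+(1-p)\sigma n$. The second follows from (b), which
requires $M\le K\,\E[T\mid N=j_0]$ because the group contains at most $T$
autocrats.

\emph{Step 5: The choices of $t_0$ and $t_1$ are incompatible.} Both types are
below $n-j$, because $\alpha<\alpha'<\frac12$. As $g_j\ge h_j$, it is optimal
for either of them to leave all autocrats off a list of length $j$. So
\[
\Pi(j,t)=h_j\,pj+g_j\big[p(n-j)+(1-p)t\big]\qquad\text{for }t\in\{t_0,t_1\}.
\]
Type $t_0$ weakly prefers $j_0$ to $j$, which implies
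\[
g_j\big[p(n-j)+(1-p)t_0\big]\le\eta\big[pM+(1-p)t_0\big].
\]
By \eqref{M} and $\alpha<\alpha^*$, this gives $g_j\le\gamma\eta$. Type $t_1$
weakly prefers $j$ to $j_0$. Combining the two preferences gives
$\Pi(j,t_1)-\Pi(j,t_0)\ge\Pi(j_0,t_1)-\Pi(j_0,t_0)$. Dividing by $(1-p)\eta$,
\begin{align*}
\gamma\,(t_1-t_0)&\ge\min\{M,t_1\}-\min\{M,t_0\}\\
&=t_1-t_0-\big(t_1-\max\{M,t_0\}\big)^+\\
&\ge t_1-t_0-(\alpha'-\bar a)n-o(n),
\end{align*}
where the last line uses $t_1\le\alpha'n$ and \eqref{M}. Since $t_1-t_0>cn$, it
follows that $(1-\gamma)c\le\alpha'-\bar a$. But $\alpha'$ could have been
chosen arbitrarily close to $\bar a$. This is the required contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}(iii)]
If the outlet is ignored, (b) implies that for every $j\ge1$,
\[
0\le V_j/j\le\phi\Pr(N=j\mid\text{malicious})-(1-\phi)(K-1)b(j).
\]
Summing over $j$ gives $\phi\ge(1-\phi)(K-1)\big(1-(1-\sigma)^n\big)$. This
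fails for large $n$ if $\phi<1-1/K$.
\end{proof}

\begin{proposition}\label{ebound}
We have $\alpha^*<e\sigma$, and hence $f^*<(e-1)l$. In particular,
$\phi_v+e\,l\le1$ implies \eqref{rare}. As $\sigma\to0$ with the other
parameters fixed, $\alpha^*/\sigma\to eK^{-1/(K-1)}$.
\end{proposition}

\begin{proof}
The first claim is immediate if $e\sigma\ge1$. Otherwise put $a=e\sigma$.
Expanding the logarithms,
\[
\frac{I(a)-I(0)}{a}
=1+\frac{1-a}{a}\log(1-a)+\log\Big(1-\frac ae\Big)
=\sum_{d\ge1}\frac{a^d}{d}\Big(\frac1{d+1}-\frac1{e^d}\Big)>0.
\]
Thus $I(\alpha^*)=I(\alpha^*/K)<I(0)<I(e\sigma)$, so $\alpha^*<e\sigma$. It
follows that $\alpha^*+K\sigma<\sigma+(1-\sigma)(\phi_v+e\,l)$, which gives the
sufficient condition for \eqref{rare}.

The constant $K$ does not depend on $\sigma$. As $\sigma\to0$, we have
$I(z\sigma)/\sigma\to z\log z-z+1$ uniformly for $z\in[1/K,K]$. By
\eqref{star}, any limit point $z\in[1,K]$ of $\alpha^*/\sigma$ therefore solves
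\[
z\log z-z=\frac zK\log\frac zK-\frac zK.
\]
The only solution is $\log z=1-(\log K)/(K-1)$.
\end{proof}

\begin{corollary}
Both goals are attainable if $\phi<\phi^*$ or $\phi=1$. In particular, they are
attainable for every $\phi\in[0,1]$ if $(e-1)l\le\phi_e$. If \eqref{rare} holds
and $\phi^*<\phi<1$, then for large $n$ every equilibrium with accountability
has $y=1$. If also $\phi<1-1/K$, then for large $n$ there is no equilibrium
with accountability.
\end{corollary}

\begin{proof}
If $\phi=0$, voters act on every list and $w=y=0$. The other positive claims
follow from Propositions 1, \ref{main}(i), and \ref{ebound}. If \eqref{rare}
holds and $\phi^*<\phi<1$, then Proposition \ref{main}(ii) and condition (a)
imply that for large $n$ the outlet is ignored in every equilibrium with
accountability. The last claim follows from Proposition \ref{main}(iii).
\end{proof}

\paragraph{The numerical example}

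Here $p=0.7$, $K=16$, $l=1/19$, $n=50$, $\phi=\frac12$, and $\E[T]=2.5$. Take
$J=8$. Direct calculation gives
\[
0.076<b(0)<0.077,\qquad \Pr(T>8)<0.0008,\qquad \E[T\one\{T>8\}]<0.0071.
\]
The left side of (C1) exceeds $0.30$ and the right side is below $0.11$. The
left side of (C2) is below $8-16\times2.49<0$. Since $\rho_8<\frac14$, the
fraction in \eqref{tail} is below $0.011<1/K$, which gives (C3). Under the
strategies of Lemma \ref{construct}, every autocrat is removed when $T\le8$, so
$y<0.0071/2.5<0.003$. For a malicious outlet, $Z=8-T$ when $1\le T\le8$, and
$Z<8.22$ otherwise. So $\E[Z\mid\text{malicious}]<5.54$ and
$w<\frac12\times5.54/47.5<0.06<\phi_e$.

\subsection*{Ranked Accusations}

Modify the game so that the list is ordered and the voter also sees his
incumbent's position if she is named. The truthful outlet orders its list
uniformly at random.

\begin{proposition}
In the modified game, for every $\phi\in(0,1)$ and all large $n$, there are
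equilibria with accountability along which $w\to0$ and $y\to0$.
\end{proposition}

\begin{proof}
Let $J=\lceil\sigma n+n^{2/3}\rceil$. Voters remove a praised incumbent if and
only if she occupies one of the first $J$ positions. The malicious outlet draws
its length uniformly from $\{J,\dots,n\}$, independently of incumbents' types.
It selects $J$ incumbents, naming autocrats first, and puts them in the first
$J$ positions in uniformly random order. It fills any further positions
uniformly at random from the remaining incumbents. This yields $u(J,T)$, the
largest payoff available.

A list shorter than $J$ is truthful, so the voters' response to it is optimal.
Consider a length $j\ge J$. Given this length, an incumbent occupies any
particular position with probability $1/n$, whichever kind of outlet wrote the
list. So her position, or her absence from the list, says nothing further about
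the outlet. By \eqref{types} and $I(a)\ge2(a-\sigma)^2$, the odds that the
outlet is truthful are at most
\[
\frac{(n+1)\,b(j)}{\phi}\le\frac{(n+1)\,e^{-2n^{1/3}}}{\phi},
\]
which tends to zero uniformly in $j$. If the outlet is malicious, an incumbent
in any of the first $J$ positions is subversive with probability
$\E[\min\{T,J\}]/J\to1$. Any other incumbent, named or not, is subversive with
probability $\E[(T-J)^+]/(n-J)\to0$. For large $n$, the probability of
subversion given the list is therefore above $1/K$ in the first case and below
$1/K$ in the second. As in Lemma \ref{char}, the voters' strategy is optimal.

The error rates are at most those in \eqref{errors}, so both vanish. In
particular, $w\le\phi_e$ for large $n$, and high types are willing to work.
\end{proof}

\end{document}
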